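\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[nocompress]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\wf}{\mathbf{w}^{\mathrm{f}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Federated Learning with Anchored Nesterov Momentum: The Optimal Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
In federated learning (FL), $N$ workers each take $\tau$ local steps in each of $K$ communication rounds, for a total of $T=K\tau$ steps. Yang et al.\ analyzed FedNAG, which uses Nesterov Accelerated Gradient (NAG) for these steps. For convex $\beta$-smooth losses with gradient divergence $\delta$, their bound is of order $1/T$ plus an error floor that grows exponentially in $\tau$. We change the aggregation rule and the momentum schedule, and prove that the resulting method has error at most $8\beta R^2/T^2+3\delta R/K+3\sigma R/\sqrt T$. Here $R$ bounds the initial distance to a minimizer and $\sigma^2$ bounds the gradient variance. We then prove a lower bound for all randomized algorithms, and conclude that the best achievable error is, up to absolute constants,
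\[
\frac{\beta R^2}{T^2}+\min\Big\{\beta R^2,\frac{\sigma R}{\sqrt{NT}}\Big\}+\min\Big\{\frac{\beta R^2}{K^2},\ \frac{\delta R}{K}+\frac{\sigma R}{\sqrt T}\Big\}.
\]
The case $\delta=0$ removes a factor $\log^2N$ from the lower bound of Woodworth, Bullins, Shamir and Srebro, which proves their conjecture.
\end{abstract}}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

\IEEEPARstart{T}{raining} data are often held by phones, sensors or institutions that cannot pool them. Federated Learning (FL) \cite{mcmahan} trains a shared model by alternating local computation at these workers with communication through an aggregator. Both resources are scarce at the network edge, so one would like to know how much of each a given accuracy requires.

FedAvg \cite{mcmahan} uses gradient descent for the local steps. On a single machine, Nesterov Accelerated Gradient (NAG) \cite{nesterov} improves the error of gradient descent from $\mathcal O(1/T)$ to $\mathcal O(1/T^2)$. Yang, Bao, Yuan, Tran and Zomaya \cite{fednag} therefore proposed FedNAG, in which workers run NAG and both models and momenta are averaged every $\tau$ steps. Their main result \cite[Theorem 3]{fednag} bounds the error of the output $\wf$ by
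\begin{equation}\label{eq:old}
B\triangleq\frac{1}{2T\omega\alpha}+\sqrt{\frac{1}{4T^2\omega^2\alpha^2}+\frac{\rho h(\tau)}{\omega\alpha\tau}}+\rho h(\tau).
\end{equation}
Here $\rho$ is a Lipschitz constant of the losses, $\omega$ and $\alpha$ depend on the trajectory, and $h(\tau)$ is proportional to the gradient divergence $\delta$ and exponential in $\tau$. This bound does not show the accelerated rate, and it does not tend to zero with $T$ when $h(\tau)>0$.

We determine the best bound that any algorithm can have for smooth convex losses with gradient divergence $\delta$. There are three steps. (1) We introduce \emph{Anchored FedNAG}. Workers run NAG without being reset, and aggregation only updates an anchor that attracts each local momentum. (2) We bound its error by $8\beta R^2/T^2+3\delta R/K+3\sigma R/\sqrt T$ for all $K$ and $\tau$. The bound allows stochastic gradients and contains no Lipschitz constant or trajectory-dependent quantity. (3) We prove that the best of this method, minibatch NAG and the initial point is optimal up to an absolute constant, for all values of the parameters.

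The lower bound is new even for identical workers. For that case, Woodworth et al.\ \cite{wbss} left a gap of $\log^2N$ and conjectured that it could be removed from their lower bound. We prove this conjecture.

\section{Related Works}

Table~\ref{tab:rates} collects the bounds closest to ours.

\begin{table}[t]
\centering
\caption{Error bounds for smooth convex losses, with absolute constants omitted. We write $S=\min\{\beta R^2,\sigma R/\sqrt{NT}\}$. The cited papers use the mean, root mean square or maximum of the workers' divergences. Our results hold for each of these.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{ll}
\toprule
Result & Bound\\
\midrule
FedNAG \cite{fednag}, $\sigma=0$, $\tau\ge2$ & no better than $\beta R^2/T+(\beta\delta^2R^4/K)^{1/3}$ (Appendix~\ref{app:compare})\\
FedAvg \cite{wps} & $\beta R^2/T+\sigma R/\sqrt{NT}+\big(\beta(\delta^2+\sigma^2/\tau)R^4/K^2\big)^{1/3}$\\
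FedAvg \cite{patel26} & $\beta R^2/T+\sigma R/\sqrt T+\delta R/\sqrt K$\\
Minibatch NAG \cite{lan,wps} & $\beta R^2/K^2+\sigma R/\sqrt{NT}$\\
Anchored FedNAG (Theorem~\ref{thm:upper}) & $\beta R^2/T^2+\sigma R/\sqrt T+\delta R/K$\\
\midrule
Lower bound \cite{wbss} & $\beta R^2/T^2+S+\min\{\beta R^2/(K^2\log^2N),\ \sigma R/\sqrt T\}$\\
Optimal rate (Theorem~\ref{thm:minimax}) & $\beta R^2/T^2+S+\min\{\beta R^2/K^2,\ \sigma R/\sqrt T+\delta R/K\}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Local Updates and Momentum}
Woodworth, Patel and Srebro \cite{wps} showed that FedAvg benefits from small gradient divergence, and observed that new methods may be needed at moderate heterogeneity. Patel et al.\ \cite{patel26} recently added the bound with the term $\delta R/\sqrt K$. FedAc \cite{fedac} accelerates local updates for identical workers, and FedMom \cite{fedmom} places the momentum at the aggregator. The idea of attracting workers to a common point appears in elastic averaging \cite{easgd} and FedProx \cite{fedprox}.

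\subsection{Sliding Methods}
Accelerated gradient sliding, due to Lan and Ouyang \cite{ags}, minimizes a sum of two smooth functions with a separate accelerated gradient count for each. Our algorithm can be viewed as a single-loop, stochastic form of their scheme, applied to the local losses plus a quadratic consensus penalty. That penalized objective is studied in \cite{hanzely}. Kovalev et al.\ \cite{kovalev} use sliding under Hessian similarity, which is a different assumption from ours.

The closest communication guarantee is by Zhang and Jaillet \cite{zj}. For Lipschitz, possibly nonsmooth losses, they use $\mathcal O(1/\varepsilon)$ rounds with a constant governed by the similarity of the losses, together with $\mathcal O(1/\varepsilon^2)$ subgradient steps. A term of the form $\delta R/K$ is therefore not new by itself. We obtain it together with the accelerated term $\beta R^2/T^2$, and we determine when it is optimal for smooth losses.

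\subsection{Lower Bounds}
Arjevani and Shamir \cite{as} obtained communication lower bounds for a restricted class of algorithms by giving the odd and even links of a chain function to different workers. We use the same division. Their smooth instances are quadratics with different Hessians, which have unbounded gradient divergence. The algorithm-independent bounds in \cite{wps,patel24} control the divergence only at the optimum, so they do not apply to our class either.

From Woodworth et al.\ \cite{wbss} we take the use of Lipschitz links, random hidden directions, and noise placed at the first unexplored link. Their oracle, based on that of \cite{acdfsw}, reveals the next link with small probability. The luckiest of $N$ workers then advances about $\log N$ links per round, which causes the loss of $\log^2N$. The same factor appears in the recent bounds of \cite{novoselov}. We avoid it with a new link function and high-dimensional Gaussian noise.

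\section{System Model and Preliminaries}

\subsection{Overview}
Worker $i$ holds a fraction $p_i>0$ of the data and has a loss $F_i:\mathbb R^d\to\mathbb R$. The goal is to minimize $F=\sum_{i=1}^Np_iF_i$ from a starting point $\bw(0)$. We impose the following conditions.
\begin{enumerate}
\item Each $F_i$ is convex, and $\nabla F_i$ is $\beta$-Lipschitz.
\item $F$ has a minimizer $\bw^*$ with $\|\bw(0)-\bw^*\|\le R$.
\item When worker $i$ queries a point $\bw$, it receives a vector $\bg$ with $\E\bg=\nabla F_i(\bw)$ and $\E\|\bg-\nabla F_i(\bw)\|^2\le\sigma^2$. Each query uses fresh independent randomness.
\end{enumerate}
The analysis in \cite{fednag} has $\sigma=0$ and also requires Lipschitz losses.

Fix a closed convex set $\mathcal W$ that contains $\bw(0)$ and $\bw^*$. The following definition is the one in \cite{fednag} when $\mathcal W=\mathbb R^d$.

\begin{definition}[Gradient divergence]
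Let $\delta_i$ satisfy $\|\nabla F_i(\bw)-\nabla F(\bw)\|\le\delta_i$ for all $\bw\in\mathcal W$, and put $\delta\triangleq\sum_ip_i\delta_i$.
\end{definition}

\subsection{Algorithm}
Algorithm~\ref{alg} has a step size $\eta>0$, an anchor strength $\mu\ge0$, and scale factors $\kappa_i\ge1/2$ with $\sum_ip_i\kappa_i=1$. The scale factors accommodate unequal $\delta_i$, and one may take $\kappa_i=1$ on a first reading. Round $k$ consists of the iterations $[k]\triangleq\{(k-1)\tau+1,\dots,k\tau\}$. We write
\[
q_i\triangleq p_i\kappa_i,\qquad a_t\triangleq2t-1,\qquad s_t\triangleq\frac{a_t}{t^2},\qquad\mu_k\triangleq\frac{\mu}{2k-1}.
\]

\begin{algorithm}[t]
\caption{Anchored FedNAG}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\bw_i(0)=\bv_i(0)=\bc_{i,1}=\bar\bw_0=\bz_0=\bw(0)$ for every $i$.
\FOR{$k=1,\dots,K$}
\STATE Every worker performs \eqref{eq:y}--\eqref{eq:w} for $t\in[k]$ and uploads $\bw_i(k\tau)$.
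\STATE The aggregator computes \eqref{eq:agg}, and the workers update their anchors by \eqref{eq:anchor}.
\ENDFOR
\STATE Return $\wf=\sum_ip_i\bw_i(T)$.
\end{algorithmic}
\end{algorithm}

\subsubsection{Local Updates}
Worker $i$ keeps a model $\bw_i$, a momentum point $\bv_i$ and an anchor $\bc_{i,k}$. For $t\in[k]$ it computes
\begin{align}
\by_i(t)&=(1-s_t)\bw_i(t-1)+s_t\bv_i(t-1),\label{eq:y}\\
\bv_i(t)&=\Pi_{\mathcal W}\left[\frac{\bv_i(t-1)-\eta a_t\big(\bg_i(t)/\kappa_i-\mu_k\bc_{i,k}\big)}{1+\eta a_t\mu_k}\right],\label{eq:v}\\
\bw_i(t)&=(1-s_t)\bw_i(t-1)+s_t\bv_i(t).\label{eq:w}
\end{align}
Here $\bg_i(t)$ is the reply to the query $\by_i(t)$, and $\Pi$ denotes Euclidean projection. For $\mu=0$ this is the three-sequence form of NAG, as in \cite{lan}.

\subsubsection{Global Aggregation}
After round $k$, the aggregator forms an average and an extrapolation of it,
\begin{equation}\label{eq:agg}
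\bar\bw_k=\sum_iq_i\bw_i(k\tau),\qquad\bz_k=\frac{k^2\bar\bw_k-(k-1)^2\bar\bw_{k-1}}{2k-1}.
\end{equation}
The next anchor of worker $i$ is
\begin{equation}\label{eq:anchor}
\bc_{i,k+1}=\bz_k+\frac{k^2}{2k+1}\big(\bar\bw_k-\bw_i(k\tau)\big).
\end{equation}
It suffices to broadcast $\bz_k+\frac{k^2}{2k+1}\bar\bw_k$. Each round thus sends one vector in each direction, whereas FedNAG sends two.

\subsection{Preliminary Analysis}
Define the dispersion of the models and a weighted divergence by
\[
V_k\triangleq\sum_iq_i\|\bw_i(k\tau)-\bar\bw_k\|^2,\qquad
\zeta^2\triangleq\sup_{\bw\in\mathcal W}\sum_i\frac{p_i}{\kappa_i}\|\nabla F_i(\bw)-\nabla F(\bw)\|^2.
\]
Heterogeneity enters our upper bound only through the next lemma.

\begin{lemma}\label{lem:avg}
$F(\wf)\le\sum_ip_iF_i(\bw_i(T))+\zeta\sqrt{V_K}$.
\end{lemma}
\begin{proof}
All $\bw_i(t)$ lie in $\mathcal W$, and hence so does $\wf$. Put $\bd_i=\nabla F_i(\wf)-\nabla F(\wf)$. We use convexity, then $\sum_ip_i(\wf-\bw_i(T))=\mathbf 0$, and then $\sum_ip_i\bd_i=\mathbf 0$:
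\begin{align*}
F(\wf)-\sum_ip_iF_i(\bw_i(T))&\le\sum_ip_i\ip{\nabla F_i(\wf)}{\wf-\bw_i(T)}\\
&=\sum_ip_i\ip{\bd_i}{\wf-\bw_i(T)}=\sum_ip_i\ip{\bd_i}{\bar\bw_K-\bw_i(T)}.
\end{align*}
The Cauchy--Schwarz inequality with $p_i=\sqrt{p_i/\kappa_i}\sqrt{q_i}$ completes the proof.
\end{proof}

\section{Convergence Analysis of Anchored FedNAG}

The function $h(\tau)$ in \eqref{eq:old} comes from comparing the local trajectories with a centralized one. We avoid that comparison. We first bound the local losses and the dispersion together, and then apply Lemma~\ref{lem:avg} once, at time $T$.

\subsection{Bounding the Local Losses and $V_K$}

\begin{theorem}\label{thm:local}
If $0<\eta\le1/(16\beta)$ and $\mu\ge0$, then
\[
\E\Big[\sum_ip_iF_i(\bw_i(T))-F(\bw^*)+\frac\mu8V_K\Big]\le\frac{R^2}{2\eta T^2}+\frac{\mu R^2}{2K^2}+\frac83\eta\sigma^2T.
\]
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:local}.
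\end{proof}

\subsection{Bounding $F(\wf)-F(\bw^*)$}

\begin{theorem}\label{thm:upper}
If $0<\eta\le1/(16\beta)$ and $\mu>0$, then
\begin{equation}\label{eq:general}
\E F(\wf)-F(\bw^*)\le\frac{R^2}{2\eta T^2}+\frac83\eta\sigma^2T+\frac{\mu R^2}{2K^2}+\frac{2\zeta^2}{\mu}.
\end{equation}
In particular, choose
\[
\kappa_i=\frac{\delta_i+\delta}{2\delta},\qquad\mu=\frac{2\sqrt2\,\delta K}{R},\qquad\eta=\min\Big\{\frac1{16\beta},\frac{R}{2\sigma T^{3/2}}\Big\},
\]
with $\kappa_i=1$ if $\delta=0$. Then, for all $K,\tau\ge1$,
\begin{equation}\label{eq:main}
\E F(\wf)-F(\bw^*)\le\frac{8\beta R^2}{T^2}+\frac{3\delta R}{K}+\frac{3\sigma R}{\sqrt T}.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:upper}.
\end{proof}

Three features of this bound deserve comment.

\noindent\textcircled{1} \textbf{Effect of $\tau$.} For fixed $K$, the bound \eqref{eq:main} decreases with $\tau$. With exact gradients, none of $\eta$, $\mu$ and $\kappa_i$ depends on $\tau$.

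\noindent\textcircled{2} \textbf{Communication and computation.} With exact gradients, accuracy $\varepsilon$ is reached once $T\ge4R\sqrt{\beta/\varepsilon}$ and $K\ge6\delta R/\varepsilon$. The first requirement has the same order as for centralized NAG. The second does not involve $\beta$.

\noindent\textcircled{3} \textbf{Weaker divergence conditions.} We may take $\mathcal W$ to be the ball of radius $R$ around $\bw(0)$. Then $\delta$ is finite for all smooth losses, including quadratics with different Hessians. We may also take $\kappa_i=1$ and $\mu=2\zeta K/R$. Then \eqref{eq:main} holds with $3\delta$ replaced by twice the root-mean-square divergence, and the individual $\delta_i$ need not be known.

\section{The Optimal Convergence Rate}

In this section $N\ge2$, $p_i=1/N$ and $\mathcal W=\mathbb R^d$. We allow every algorithm in the intermittent communication model of \cite{wbss}. Each worker makes $\tau$ queries per round. A query may be any measurable function of a shared random seed, all replies from earlier rounds, and that worker's earlier replies in the current round. The output may be any measurable function of the seed and all replies. The algorithm knows $\beta,R,\sigma$ and the $\delta_i$.

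\subsection{Bounding the Error of Any Algorithm from Below}

\begin{theorem}\label{thm:lower}
Let $K,\tau\ge1$, $\beta,R>0$ and $\delta,\sigma\ge0$. For each quantity below there is a dimension, bounded by a polynomial in $T$ and $\log N$, in which every algorithm has expected error at least $1/10368$ times that quantity on some instance satisfying Conditions 1--3 with all $\delta_i=\delta$:
\begin{enumerate}
\item[(i)] $\beta R^2/T^2$, with identical losses and exact gradients;
\item[(ii)] $\min\{\beta R^2/K^2,\ \delta R/K\}$, with exact gradients;
\item[(iii)] $\min\{\beta R^2/K^2,\ \sigma R/\sqrt T\}$, with identical losses and oracles;
\item[(iv)] $\min\{\beta R^2,\ \sigma R/\sqrt{NT}\}$, with identical losses and oracles.
\end{enumerate}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:lower}.
\end{proof}

Parts (ii) and (iii) are new. Parts (i) and (iv) are known \cite{ny,wbss}, and we include their short proofs for completeness.

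\noindent\textcircled{1} \textbf{Effect of $N$.} Part (iii) is the statement conjectured in \cite[Section 4]{wbss}. Our instance hides one direction in each of $K+1$ blocks of dimension $m$. A link stays invisible until the query has correlation above $1/2$ with the preceding direction. Under Gaussian noise, the probability that one worker reaches this correlation within a round is exponentially small in $m$. The union bound over workers therefore increases the dimension, but leaves the rate unchanged.

\noindent\textcircled{2} \textbf{Effect of $\rho$.} The losses in part (ii) are $\delta$-Lipschitz. That part thus also holds under the Lipschitz assumption of \cite{fednag} whenever $\rho\ge\delta$.

\subsection{Matching the Bounds}
Let $\varepsilon^*$ be the infimum over algorithms of the worst-case expected error, with a supremum then taken over the dimension.

\begin{theorem}\label{thm:minimax}
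For all $N\ge2$, $K,\tau\ge1$, $\beta,R>0$ and $\delta,\sigma\ge0$, we have $\mathcal R/41472\le\varepsilon^*\le8\mathcal R$, where
\[
\mathcal R\triangleq\frac{\beta R^2}{T^2}+\min\Big\{\beta R^2,\frac{\sigma R}{\sqrt{NT}}\Big\}+\min\Big\{\frac{\beta R^2}{K^2},\ \frac{\delta R}{K}+\frac{\sigma R}{\sqrt T}\Big\}.
\]
The upper bound is attained by Anchored FedNAG, minibatch NAG or the point $\bw(0)$, chosen according to the parameters.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:minimax}.
\end{proof}

\noindent\textcircled{1} \textbf{When local steps help.} Let $\sigma=0$ and let $\tau$ be large. The minibatch rate $\beta R^2/K^2$ can be improved in order exactly when $\delta\ll\beta R/K$.

\noindent\textcircled{2} \textbf{Size of the improvement.} Let $\sigma=0$, $\delta=\beta R/K^2$ and $\tau=\lceil\sqrt K\rceil$. The optimal rate is then $\beta R^2/K^3$. Every earlier upper bound in Table~\ref{tab:rates} is at least of order $\beta R^2/K^2$.

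\section{Comparison with the FedNAG Bound}

We now return to the setting of \cite{fednag}, with arbitrary weights $p_i$, exact gradients and $\rho$-Lipschitz losses. Let $R=\|\bw(0)-\bw^*\|$. Take the smallest valid $\delta_i$, so that $\delta\le2\rho$. The better of Anchored FedNAG and minibatch NAG has error at most
\[
U\triangleq\min\Big\{\frac{8\beta R^2}{T^2}+\frac{3\delta R}{K},\ \frac{8\beta R^2}{K^2}\Big\}.
\]
The bound $B$ in \eqref{eq:old} concerns FedNAG with a step size $\hat\eta>0$ and a momentum coefficient $0<\gamma<1$ such that $\beta\hat\eta(1+\gamma)\le1$. Its proof also requires $\alpha>0$.

\begin{theorem}\label{thm:compare}
For all such $\hat\eta$ and $\gamma$, and all $K,\tau\ge1$, we have $U\le16B/K$.
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:compare}.
\end{proof}

The guarantee thus improves by a factor proportional to the number of rounds, however FedNAG is tuned. This is a comparison of guarantees. We do not determine the exact worst-case error of unmodified FedNAG.

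\section{Conclusion}
We have determined, up to absolute constants, the optimal error of smooth convex FL with bounded gradient divergence and bounded gradient variance. Local NAG with anchored momentum attains it whenever minibatch NAG and the initial point do not. Our results are theoretical, and the tuning uses the problem parameters and the horizon. As in \cite{wbss}, the lower bound uses high dimension and a general unbiased oracle whose noise depends on the query. We leave open whether part (iii) of Theorem~\ref{thm:lower} persists when every reply must be the gradient of a smooth convex sample loss.

\appendices

\section{Proof of Theorem~\ref{thm:local}}\label{app:local}
Lemma~\ref{lem:step} is the usual potential estimate for stochastic NAG (cf.\ \cite{lan}), with an extra term from the anchor. Lemma~\ref{lem:round} shows that the extra terms telescope over the rounds. Define
\begin{align*}
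\Phi_i(t)&\triangleq t^2\big(F_i(\bw_i(t))-F_i(\bw^*)\big)+\frac{\kappa_i}{2\eta}\|\bv_i(t)-\bw^*\|^2,\\
\Psi_k&\triangleq\|\bz_k-\bw^*\|^2+\frac{k^4}{(2k-1)^2}V_k,\\
Q_{i,k}(\bv)&\triangleq\ip{\bv-\bc_{i,k}}{\bv-\bw^*}.
\end{align*}
By induction all iterates have finite second moments, so the expectations below exist.

\subsection{Bounding One Local Update}
\begin{lemma}\label{lem:step}
For $t\in[k]$,
\[
\E[\Phi_i(t)-\Phi_i(t-1)]\le2\eta a_t^2\sigma^2-\kappa_ia_t\mu_k\,\E Q_{i,k}(\bv_i(t)).
\]
\end{lemma}
\begin{proof}
Write $\by=\by_i(t)$, $\bv=\bv_i(t)$, $\bv^-=\bv_i(t-1)$, $\bd=\bv-\bv^-$ and $\bxi=\bg_i(t)-\nabla F_i(\by)$. By \eqref{eq:y} and \eqref{eq:w},
\begin{equation}\label{eq:rec}
\bw_i(t)-\by=s_t\bd,\qquad t^2\bw_i(t)=(t-1)^2\bw_i(t-1)+a_t\bv.
\end{equation}
Let $l(\cdot)=F_i(\by)+\ip{\nabla F_i(\by)}{\cdot-\by}$, so that $l\le F_i$. Smoothness and $t^2s_t^2\le4$ give
\begin{align}
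t^2F_i(\bw_i(t))&\le(t-1)^2l(\bw_i(t-1))+a_tl(\bv)+2\beta\|\bd\|^2\nonumber\\
&\le(t-1)^2F_i(\bw_i(t-1))+a_tF_i(\bw^*)+a_t\ip{\nabla F_i(\by)}{\bv-\bw^*}+2\beta\|\bd\|^2.\label{eq:smooth}
\end{align}
Since $\bw^*\in\mathcal W$, the projection in \eqref{eq:v} satisfies
\[
\ip{\bd+\eta a_t\bg_i(t)/\kappa_i+\eta a_t\mu_k(\bv-\bc_{i,k})}{\bv-\bw^*}\le0.
\]
Equivalently,
\begin{equation}\label{eq:proj}
a_t\ip{\bg_i(t)}{\bv-\bw^*}\le\frac{\kappa_i}{2\eta}\big(\|\bv^--\bw^*\|^2-\|\bv-\bw^*\|^2-\|\bd\|^2\big)-\kappa_ia_t\mu_kQ_{i,k}(\bv).
\end{equation}
The conditions $\kappa_i\ge1/2$ and $\eta\le1/(16\beta)$ imply $2\beta\le\kappa_i/(4\eta)$. Combining \eqref{eq:smooth} and \eqref{eq:proj},
\begin{align*}
\Phi_i(t)-\Phi_i(t-1)+\kappa_ia_t\mu_kQ_{i,k}(\bv)
&\le-a_t\ip{\bxi}{\bv^--\bw^*}-a_t\ip{\bxi}{\bd}-\frac{\kappa_i}{4\eta}\|\bd\|^2\\
&\le-a_t\ip{\bxi}{\bv^--\bw^*}+\frac{\eta a_t^2}{\kappa_i}\|\bxi\|^2.
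\end{align*}
In the last line, the first term has mean zero and the second has mean at most $2\eta a_t^2\sigma^2$.
\end{proof}

\subsection{Bounding One Round}
\begin{lemma}\label{lem:round}
For every $k\ge1$,
\[
\sum_iq_i\sum_{t\in[k]}a_t\mu_kQ_{i,k}(\bv_i(t))\ge\frac{\mu\tau^2}{2}(\Psi_k-\Psi_{k-1}).
\]
\end{lemma}
\begin{proof}
We have $\sum_{t\in[k]}a_t=(2k-1)\tau^2$. By \eqref{eq:rec}, the weighted mean of the momentum points in round $k$ is
\[
\bz_{i,k}\triangleq\frac{\sum_{t\in[k]}a_t\bv_i(t)}{(2k-1)\tau^2}=\frac{k^2\bw_i(k\tau)-(k-1)^2\bw_i((k-1)\tau)}{2k-1}.
\]
As $Q_{i,k}$ is convex, Jensen's inequality gives
\[
\sum_{t\in[k]}a_t\mu_kQ_{i,k}(\bv_i(t))\ge\mu\tau^2Q_{i,k}(\bz_{i,k})
=\frac{\mu\tau^2}{2}\big(\|\bz_{i,k}-\bw^*\|^2+\|\bz_{i,k}-\bc_{i,k}\|^2-\|\bc_{i,k}-\bw^*\|^2\big).
\]
We average the three squared norms with the weights $q_i$, which sum to one. First, $\sum_iq_i\bz_{i,k}=\bz_k$, so
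\[
\sum_iq_i\|\bz_{i,k}-\bw^*\|^2\ge\|\bz_k-\bw^*\|^2.
\]
Second, $\bc_{i,k}=\bz_{k-1}+\frac{(k-1)^2}{2k-1}\big(\bar\bw_{k-1}-\bw_i((k-1)\tau)\big)$, including for $k=1$. Hence $\bz_{i,k}-\bc_{i,k}$ equals $\frac{k^2}{2k-1}\bw_i(k\tau)$ plus a vector that does not depend on $i$. A second moment is at least the variance, so
\[
\sum_iq_i\|\bz_{i,k}-\bc_{i,k}\|^2\ge\frac{k^4}{(2k-1)^2}V_k.
\]
Third, the same formula for $\bc_{i,k}$ and $(2k-1)^2\ge(2k-3)^2$ give
\[
\sum_iq_i\|\bc_{i,k}-\bw^*\|^2=\|\bz_{k-1}-\bw^*\|^2+\frac{(k-1)^4}{(2k-1)^2}V_{k-1}\le\Psi_{k-1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Multiply Lemma~\ref{lem:step} by $p_i$, sum over $i$ and $t$, and apply Lemma~\ref{lem:round}. Since $\sum_{t=1}^Ta_t^2\le4T^3/3$,
\[
\E\Big[\sum_ip_i\Phi_i(T)+\frac{\mu\tau^2}{2}\Psi_K\Big]\le\frac{R^2}{2\eta}+\frac{\mu\tau^2R^2}{2}+\frac83\eta\sigma^2T^3.
\]
Drop the squared norms in $\Phi_i(T)$, use $\Psi_K\ge K^2V_K/4$, and divide by $T^2=K^2\tau^2$.
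\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}
We have $\zeta\sqrt{V_K}\le\mu V_K/8+2\zeta^2/\mu$. Lemma~\ref{lem:avg} and Theorem~\ref{thm:local} therefore give \eqref{eq:general}.

Suppose that $\delta>0$. The stated $\kappa_i$ satisfy $\kappa_i\ge1/2$ and $\sum_ip_i\kappa_i=1$, and
\[
\zeta^2\le\sum_ip_i\frac{2\delta\,\delta_i^2}{\delta_i+\delta}\le2\delta\sum_ip_i\delta_i=2\delta^2.
\]
With the stated $\mu$, the last two terms of \eqref{eq:general} total at most $2\sqrt2\,\delta R/K\le3\delta R/K$. If $\delta=0$, then $\zeta=\mu=0$, and Lemma~\ref{lem:avg} and Theorem~\ref{thm:local} give \eqref{eq:general} without these two terms. Finally, the stated $\eta$ satisfies
\[
\frac{R^2}{2\eta T^2}\le\frac{8\beta R^2}{T^2}+\frac{\sigma R}{\sqrt T},\qquad\frac83\eta\sigma^2T\le\frac{4\sigma R}{3\sqrt T}.
\]
Adding these estimates proves \eqref{eq:main}.
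\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
There are four steps. (1) We construct a chain function that cannot be minimized without finding its last direction. (2) We identify the directions on which a gradient depends. (3) We show that no algorithm is likely to find the last direction. (4) We rescale.

\subsection{The Chain Function}
Fix integers $n,m\ge2$ and unit vectors $\bu_1,\dots,\bu_n\in\mathbb R^m$, and put $\theta=1/(12n)$. A point $\bx\in\mathbb R^{nm}$ consists of blocks $\bx_1,\dots,\bx_n\in\mathbb R^m$. Its $j$th correlation is
\[
\chi_j(\bx)\triangleq\ip{\bu_j}{\bx_j}/\|\bx_j\|,
\]
with $\chi_j(\bx)=0$ when $\bx_j=\mathbf 0$.

Let $\mathbb B$ be the closed unit ball of $\mathbb R^m$. For a closed convex set $C\subseteq\mathbb B$ containing $\mathbf 0$, consider the smoothed support function \cite{smoothing}
\[
M_C(\by)\triangleq\max_{\bg\in C}\Big\{\ip{\bg}{\by}-\frac\theta2\|\bg\|^2\Big\}.
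\]
It is convex and nonnegative, and it vanishes at $\mathbf 0$. Its gradient is the maximizer $\Pi_C(\by/\theta)$, which has norm at most $1$ and is $1/\theta$-Lipschitz in $\by$. We write $M_j$ for $M_{C_j}$, where $C_j=\{\bg\in\mathbb B:\ip{\bg}{\bu_j}\le\theta\}$. The function $M_{\mathbb B}$ does not involve any $\bu_j$.

\begin{lemma}\label{lem:M}
For $1\le j\le n$ and all $\bx$:
\begin{enumerate}
\item[(a)] $M_j(\bu_j)\le\theta$ and $M_j(\bx_j)\ge-\ip{\bu_j}{\bx_j}-\theta/2$;
\item[(b)] if $\chi_j(\bx)\le1/2$, then $M_j(\bx_j)\ge\ip{\bu_j}{\bx_j}-\theta/2$;
\item[(c)] if $\chi_j(\bx)\le\theta$, then $\nabla M_j(\bx_j)=\nabla M_{\mathbb B}(\bx_j)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The first claim follows from the constraint defining $C_j$. For the second, take $\bg=-\bu_j$.

(b) We may assume $\ip{\bu_j}{\bx_j}>0$. The component of $\bx_j$ orthogonal to $\bu_j$ then has norm at least $\frac{\sqrt3}{2}\|\bx_j\|\ge\ip{\bu_j}{\bx_j}$. Take $\bg$ to be the unit vector along that component.

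(c) The point $\Pi_{\mathbb B}(\bx_j/\theta)=\bx_j/\max\{\theta,\|\bx_j\|\}$ lies in $C_j$. It is therefore also the projection onto $C_j$.
\end{proof}

Let $\phi(s)=\max_{0\le\lambda\le1}\{\lambda s-\theta\lambda^2/2\}$. Its derivative is $\Pi_{[0,1]}(s/\theta)$, and $\phi(s)=\phi'(s)=0$ for $s\le0$. With the conventions $\ip{\bu_0}{\bx_0}=1$ and $M_0(\bx_0)=0$, define for $1\le j\le n$
\begin{align}
L_j(\bx)&\triangleq\ip{\bu_{j-1}}{\bx_{j-1}}-\ip{\bu_j}{\bx_j}-\theta,\nonumber\\
H_j(\bx)&\triangleq M_{j-1}(\bx_{j-1})+M_j(\bx_j),\nonumber\\
\ell_j&\triangleq H_j+\phi(L_j-H_j)=\max_{0\le\lambda\le1}\Big\{\lambda L_j+(1-\lambda)H_j-\frac\theta2\lambda^2\Big\}.\label{eq:link}
\end{align}
We call $\ell_j$ the $j$th link. Let $f_0$ be the sum of the even links, $f_1$ the sum of the odd links, and $f=f_0+f_1$.

\begin{lemma}\label{lem:chain}
The following statements hold.
\begin{enumerate}
\item[(a)] For $b\in\{0,1\}$, $f_b$ is convex and $108n$-smooth, and $\|\nabla f_b\|\le\sqrt n$.
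\item[(b)] $f$ has a minimizer of norm at most $\sqrt n$.
\item[(c)] If $\chi_n(\bx)\le1/2$, then $f(\bx)-\min f\ge1/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By \eqref{eq:link}, $\ell_j$ is a maximum of convex functions. Its gradient is
\[
\nabla\ell_j=\lambda\nabla L_j+(1-\lambda)\nabla H_j,\qquad\lambda=\phi'(L_j-H_j)\in[0,1].
\]
This vector is supported on blocks $j-1$ and $j$, and each block has norm at most $1$. Also $\|\nabla L_j-\nabla H_j\|\le2\sqrt2$, so $\lambda$ is $2\sqrt2/\theta$-Lipschitz in $\bx$. The identity
\[
\nabla\ell_j(\bx)-\nabla\ell_j(\bx')=(1-\lambda(\bx))\big(\nabla H_j(\bx)-\nabla H_j(\bx')\big)+(\lambda(\bx)-\lambda(\bx'))\big(\nabla L_j-\nabla H_j(\bx')\big)
\]
shows that $\ell_j$ is smooth with constant $1/\theta+8/\theta=108n$. Links of equal parity involve disjoint blocks, and (a) follows.

(b) Given $\bx$, define $\bx'$ by $\bx'_j=\Pi_{[0,1]}(\ip{\bu_j}{\bx_j})\,\bu_j$. The set $C_j$, and hence $M_j$, is invariant under the reflection that fixes $\bu_j$ and negates its orthogonal complement. Convexity gives $M_j(\ip{\bu_j}{\bx_j}\bu_j)\le M_j(\bx_j)$. The point $\bx'_j$ lies on the segment from $\ip{\bu_j}{\bx_j}\bu_j$ to the minimizer $\mathbf 0$ of $M_j$. Thus $M_j(\bx'_j)\le M_j(\bx_j)$, and $H_j(\bx')\le H_j(\bx)$.

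The map $\Pi_{[0,1]}$ is nondecreasing, is $1$-Lipschitz and fixes $1$, so $L_j(\bx')\le\max\{L_j(\bx),0\}$. The expression \eqref{eq:link} is nondecreasing in $L_j$ and in $H_j$. Because $H_j\ge0$, it is unchanged when $L_j$ is replaced by $\max\{L_j,0\}$. Hence $f(\bx')\le f(\bx)$. The points $\bx'$ form a compact set on which the norm is at most $\sqrt n$, which proves (b).

(c) At $(\bu_1,\dots,\bu_n)$ we have $L_j=-\theta$ and $H_j\le2\theta$, so $\min f\le2n\theta$. Taking $\lambda=1$ in every link gives
\[
f(\bx)\ge1-\ip{\bu_n}{\bx_n}-3n\theta/2.
\]
Taking $\lambda=0$ and using Lemma~\ref{lem:M}(b) gives $f(\bx)\ge M_n(\bx_n)\ge\ip{\bu_n}{\bx_n}-\theta/2$. The average of these two bounds is at least $1/2-n\theta$. Thus $f(\bx)-\min f\ge1/2-3n\theta=1/4$.
\end{proof}

\subsection{Directions Revealed by a Gradient}
For $0\le r\le n$ we define truncated functions $f^r$, $f_0^r$ and $f_1^r$ as follows. Links with $j\le r$ are kept. Each link with $j>r$ is replaced by $H_j$, in which every $M_l$ with $l>r$ is replaced by $M_{\mathbb B}$. The truncated functions depend only on $\bu_1,\dots,\bu_r$.

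For $1\le k\le n$, let $J_k(\bx)$ be the smallest $r\in\{1,\dots,k-1\}$ such that
\[
\chi_r(\bx)\le1/2\quad\text{and}\quad\chi_j(\bx)\le\theta\ \text{ for all }r<j\le k.
\]
If there is no such $r$, let $J_k(\bx)=k$. The function $J_k$ depends only on $\bu_1,\dots,\bu_k$. Put $J=J_n$. Since $\theta\le1/2$, for $k<n$ we have
\begin{equation}\label{eq:J}
J(\bx)\le k\iff\chi_k(\bx)\le1/2\ \text{ and }\ \chi_j(\bx)\le\theta\text{ for all }j>k.
\end{equation}
When this holds, the conditions defining $J$ and $J_k$ agree for every $r<k$, so $J_k(\bx)=J(\bx)$.

Let $P_r$ be the orthogonal projection onto blocks $r-1$ and $r$, or onto block $1$ if $r=1$.

\begin{lemma}\label{lem:mask}
For all $\bx$:
\begin{enumerate}
\item[(a)] if $J(\bx)\le r$, then $\nabla f(\bx)=\nabla f^r(\bx)$;
\item[(b)] if $r\equiv b\pmod2$ and $\chi_j(\bx)\le\theta$ for all $j>r$, then $\nabla f_b(\bx)=\nabla f_b^r(\bx)$;
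\item[(c)] for $r\ge1$, the vector $\nabla f^r(\bx)-\nabla f^{r-1}(\bx)$ lies in the range of $P_r$ and has squared norm at most $32$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $j\ge2$ and $\chi_{j-1}(\bx)\le1/2$. Lemma~\ref{lem:M}(a) and (b) give $H_j(\bx)\ge L_j(\bx)$, and hence $\nabla\ell_j(\bx)=\nabla H_j(\bx)$. In (a), this applies to every link $j>r$, by \eqref{eq:J}. In (b), it applies to every link $j>r$ of parity $b$, because such a link has $j-1>r$. In both cases Lemma~\ref{lem:M}(c) then replaces $\nabla M_l$ by $\nabla M_{\mathbb B}$ for all $l>r$.

For (c), the two truncations differ only in link $r$ and, if $r<n$, in link $r+1$. The difference in link $r+1$ is $M_r(\bx_r)-M_{\mathbb B}(\bx_r)$. So $f^r-f^{r-1}$ depends only on blocks $r-1$ and $r$. Every block of either gradient has norm at most $2$, which gives the bound $2\cdot4^2=32$.
\end{proof}

\subsection{Bounding the Progress of an Algorithm}

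\begin{lemma}\label{lem:hide}
Draw $\bu_1,\dots,\bu_n$ independently and uniformly from the unit sphere. Consider any of the following settings.
\begin{enumerate}
\item[(i)] $n=T+1$, and the reply to $\bx$ is $\nabla f(\bx)$.
\item[(ii)] $n=K+1$, each worker has a fixed parity $b$, and its reply to $\bx$ is $\nabla f_b(\bx)$.
\item[(iii)] $n=K+1$, and the reply to $\bx$ is $\nabla f(\bx)+\nu P_{J(\bx)}\bxi$. Here $\bxi$ is a fresh standard Gaussian vector in $\mathbb R^{nm}$ and $\nu^2=512\tau/m$.
\end{enumerate}
Suppose that
\begin{equation}\label{eq:m}
(NT+1)\,n\,e^{-m\theta^2/2}+NK^{\tau+1}\sqrt\tau\,e^{-m/32}\le\tfrac12.
\end{equation}
Then the output $\hat\bx$ of any algorithm satisfies $\chi_n(\hat\bx)\le1/2$ with probability at least $1/2$.
\end{lemma}
\begin{proof}
We use the spherical cap bound \cite[Lemma 2.2]{ball}: if $\bx$ is independent of $\bu_j$ and $0<s<1$, then
\begin{equation}\label{eq:cap}
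\Pr[\chi_j(\bx)>s]\le e^{-ms^2/2}.
\end{equation}
In each setting we define a \emph{surrogate run}. It uses the same algorithm, seed and Gaussian vectors as the true run, but has modified replies. Suppose that at every query of the surrogate run, the modified reply equals the true reply. By induction over the queries, the two runs then coincide. All probabilities below refer to the surrogate run.

The modified replies will never involve $\bu_n$. By \eqref{eq:cap}, the surrogate output therefore has $\chi_n\le\theta$ except with probability $e^{-m\theta^2/2}$. It remains to bound the probability that some reply differs.

\emph{Setting (i).} Answer each worker's $t$th query, $1\le t\le T$, with $\nabla f^t$. This query depends only on the seed and $\bu_1,\dots,\bu_{t-1}$. Except with probability $ne^{-m\theta^2/2}$, it has $\chi_j\le\theta$ for all $j\ge t$. The replies then agree, by \eqref{eq:J} and Lemma~\ref{lem:mask}(a).

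\emph{Setting (ii).} In round $k$, answer a worker of parity $b$ with $\nabla f_b^r$, where $r\in\{k-1,k\}$ has parity $b$. Replies from earlier rounds involve only $\bu_1,\dots,\bu_{k-1}$. So this worker's queries in round $k$ depend only on the seed and $\bu_1,\dots,\bu_r$. Each has $\chi_j\le\theta$ for all $j>r$ except with probability $ne^{-m\theta^2/2}$. The replies then agree, by Lemma~\ref{lem:mask}(b).

\emph{Setting (iii).} In round $k$, answer $\bx$ with
\[
\nabla f^r(\bx)+\nu P_r\bxi,\qquad r=J_k(\bx).
\]
This rule involves only $\bu_1,\dots,\bu_k$. If $J(\bx)\le k$, then $r=J(\bx)$, and the reply is the true one by Lemma~\ref{lem:mask}(a). Each query in round $k$ has $\chi_j\le\theta$ for all $j>k$ except with probability $ne^{-m\theta^2/2}$. In view of \eqref{eq:J}, we need only control $\chi_k$.

Fix a worker and a round $k$. Let $A$ be the event that one of this worker's queries in this round has $\chi_k>1/2$. We claim that
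\begin{equation}\label{eq:A}
\Pr[A]\le K^\tau\sqrt\tau\,e^{-m/32}.
\end{equation}
Condition on the seed, on $\bu_1,\dots,\bu_{k-1}$, and on all Gaussian vectors of earlier rounds. This fixes all earlier replies, and $\bu_k$ remains uniform. The worker's $s$th query $\bx^s$ in this round is now a fixed function of its replies $\bg^1,\dots,\bg^{s-1}$. Thus $A$ is determined by $(\bu_k,\bg^1,\dots,\bg^\tau)$.

The indices $J_k(\bx^s)$ depend on $\bu_k$, so the location of the noise may carry information. We handle this by a union bound over the locations. For a fixed sequence $\mathbf r=(r_1,\dots,r_\tau)\in\{1,\dots,k\}^\tau$, let $\mathbb P_{\mathbf r}$ and $\mathbb Q_{\mathbf r}$ be the laws of $(\bu_k,\bg^1,\dots,\bg^\tau)$ under the respective rules
\[
\bg^s=\nabla f^{r_s}(\bx^s)+\nu P_{r_s}\bxi^s\qquad\text{and}\qquad
\bg^s=\nabla f^{\min\{r_s,k-1\}}(\bx^s)+\nu P_{r_s}\bxi^s.
\]
For each realization of $(\bu_k,\bxi^1,\dots,\bxi^\tau)$, the surrogate replies equal those generated by the first rule for some $\mathbf r$. Hence the conditional probability of $A$ is at most $\sum_{\mathbf r}\mathbb P_{\mathbf r}(A)$.

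Under $\mathbb Q_{\mathbf r}$ the replies are independent of $\bu_k$, so \eqref{eq:cap} gives $\mathbb Q_{\mathbf r}(A)\le\tau e^{-m/8}$. Given $\bu_k$ and $\bg^1,\dots,\bg^{s-1}$, both rules make $\bg^s$ Gaussian with covariance $\nu^2P_{r_s}$. The difference $\bd_s$ of the means is zero if $r_s<k$. If $r_s=k$, Lemma~\ref{lem:mask}(c) shows that $\bd_s$ lies in the range of $P_{r_s}$ and that $\|\bd_s\|^2\le32$.

The two Gaussians therefore have the same support. Under the second, their likelihood ratio has second moment
\[
\exp(\|\bd_s\|^2/\nu^2)\le\exp\big(m/(16\tau)\big).
\]
The density $d\mathbb P_{\mathbf r}/d\mathbb Q_{\mathbf r}$ is the product of these $\tau$ ratios. By successive conditioning, its second moment under $\mathbb Q_{\mathbf r}$ is at most $e^{m/16}$. The Cauchy--Schwarz inequality yields
\[
\mathbb P_{\mathbf r}(A)\le\big(e^{m/16}\,\mathbb Q_{\mathbf r}(A)\big)^{1/2}\le\sqrt\tau\,e^{-m/32}.
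\]
Summing over at most $K^\tau$ sequences and removing the conditioning proves \eqref{eq:A}.

Finally, take a union bound over the $NT$ queries and the output, and in setting (iii) also over the $NK$ events $A$. The total failure probability is at most the left side of \eqref{eq:m}.
\end{proof}

Condition \eqref{eq:m} holds for some $m=\mathcal O(n^2\log(NT)+\tau\log K)$. The dimension $nm$ is thus bounded by a polynomial in $T$ and $\log N$. The noise in setting (iii) has mean zero and second moment at most $2m\nu^2=1024\tau$, which does not depend on $m$.

\subsection{Rescaling}
\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By translation, assume $\bw(0)=\mathbf 0$. We may also assume that the quantity in question is positive.

For parts (i) and (iii), put $G_i=f$ for every worker. For part (ii), assign parity $0$ to $N_0=\lfloor N/2\rfloor$ workers and parity $1$ to the other $N_1=\lceil N/2\rceil$. Put $G_i=(N/N_b)f_b$ for a worker of parity $b$, and note that $1\le N/N_b\le3$.

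In all three cases the $G_i$ average to $f$. By Lemma~\ref{lem:chain}(a), they are convex and $324n$-smooth. In part (ii), we also have $\|\nabla G_i\|\le3\sqrt n$ and
\[
\|\nabla G_i-\nabla f\|=\|(N/N_b-1)\nabla f_b-\nabla f_{1-b}\|\le3\sqrt n.
\]
For $\Lambda>0$, define $F_i(\bw)=\Lambda G_i(\sqrt n\,\bw/R)$, and scale the replies of Lemma~\ref{lem:hide} accordingly. The scale factors do not depend on the $\bu_j$, so that lemma still applies. By Lemma~\ref{lem:chain}(b), $F$ has a minimizer of norm at most $R$. The smoothness constant, the divergence in part (ii), and the variance in part (iii) are at most
\[
\frac{324n^2\Lambda}{R^2},\qquad\frac{3n\Lambda}{R},\qquad\frac{1024\tau n\Lambda^2}{R^2},
\]
respectively. We have $n\le2T$ in part (i) and $n\le2K$ in parts (ii) and (iii). All requirements are therefore met by the respective choices
\[
\Lambda=\frac{\beta R^2}{1296T^2},\qquad
\Lambda=\min\Big\{\frac{\beta R^2}{1296K^2},\frac{\delta R}{6K}\Big\},\qquad
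\Lambda=\min\Big\{\frac{\beta R^2}{1296K^2},\frac{\sigma R}{46\sqrt T}\Big\}.
\]
By Lemmas~\ref{lem:chain}(c) and~\ref{lem:hide}, the expected error, averaged over the $\bu_j$, is at least $\Lambda/8$. Some fixed choice of the $\bu_j$ has at least this expected error. Since $8\cdot1296=10368$, parts (i)--(iii) follow.

For part (iv), let $d=1$ and $\lambda=\min\{\beta,\sigma/(2R\sqrt{NT})\}$. Consider the two instances in which all workers have the loss $\frac\lambda2(w-R)^2$, or all have the loss $\frac\lambda2(w+R)^2$. Add independent $\mathcal N(0,\sigma^2)$ noise to each gradient. By the chain rule, the Kullback--Leibler divergence between the two laws of the seed and replies is
\[
NT\,\frac{(2\lambda R)^2}{2\sigma^2}\le\frac12.
\]
Pinsker's inequality bounds their total variation distance by $1/2$. So the probability of a nonpositive output on the first instance and that of a positive output on the second sum to at least $1/2$. On one of the instances, the output is thus at distance at least $R$ from the minimizer with probability at least $1/4$. The expected error there is at least $\lambda R^2/8\ge\frac1{16}\min\{\beta R^2,\sigma R/\sqrt{NT}\}$.
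\end{proof}

\section{Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}
\begin{proof}
For nonnegative numbers, $\min\{a,b+c\}\le\min\{a,b\}+\min\{a,c\}$. Hence $\mathcal R$ is at most the sum of the four quantities in Theorem~\ref{thm:lower}. One of them is at least $\mathcal R/4$, which gives the lower bound.

In minibatch NAG, all queries of a round are made at one common point. Their average is an unbiased estimate of $\nabla F$ with variance at most $\sigma^2/(N\tau)$. The aggregator uses it for one step of \eqref{eq:y}--\eqref{eq:w} with $\mu=0$. Theorem~\ref{thm:upper}, applied to the single loss $F$ with $K$ iterations, bounds the error by
\begin{equation}\label{eq:mb}
\frac{8\beta R^2}{K^2}+\frac{3\sigma R}{\sqrt{NT}}.
\end{equation}
If $\sigma R/\sqrt{NT}\ge\beta R^2$, return $\bw(0)$, whose error is at most $\beta R^2/2\le\mathcal R$. Otherwise, use minibatch NAG when $\beta R^2/K^2\le\delta R/K+\sigma R/\sqrt T$, and use Anchored FedNAG in the remaining case. The corresponding bound, \eqref{eq:mb} or \eqref{eq:main}, is at most $8\mathcal R$.
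\end{proof}

\section{Proof of Theorem~\ref{thm:compare}}\label{app:compare}
\begin{proof}
The definitions of $\omega$ and $\alpha$ in \cite[Section 4.2]{fednag} give
\[
\frac1\omega\ge R^2,\qquad\alpha\le\hat\eta(1+\gamma)\Big(1-\frac{\beta\hat\eta(1+\gamma)}2\Big)\le\min\Big\{2\hat\eta,\frac1{2\beta}\Big\}.
\]
Since $B\ge1/(T\omega\alpha)$, it follows that
\begin{equation}\label{eq:B}
B\ge\frac{2\beta R^2}{T}\qquad\text{and}\qquad B\ge\frac{R^2}{2\hat\eta T}.
\end{equation}
If $\tau=1$, then $U\le8\beta R^2/K^2\le4B/K$.

Now let $\tau\ge2$. It is shown in \cite[Appendix C]{fednag} that $h(1)=0$ and that, for integers $x\ge2$,
\[
h(x)-h(x-1)\ge\hat\eta\delta\big((1+\hat\eta\beta+\hat\eta\beta\gamma)^{x-1}-1\big).
\]
The right side is at least $\hat\eta^2\beta\delta(x-1)$, so $h(\tau)\ge\hat\eta^2\beta\delta\tau^2/4$. With $\rho\ge\delta/2$, we obtain
\[
B^2\ge\frac{\rho h(\tau)}{\omega\alpha\tau}\ge\frac{\hat\eta\beta\delta^2\tau R^2}{16}.
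\]
Multiplying by the second inequality in \eqref{eq:B} gives $B^3\ge\beta\delta^2R^4/(32K)$. A minimum of two numbers is at most any weighted geometric mean of them, so
\[
U\le\frac{8\beta R^2}{T^2}+\Big(\frac{3\delta R}{K}\Big)^{2/3}\Big(\frac{8\beta R^2}{K^2}\Big)^{1/3}
\le\frac{4B}{T}+\frac{(72\cdot32)^{1/3}B}{K}\le\frac{16B}{K}.
\]
The last step uses $T\ge2K$ and $72\cdot32<14^3$.
\end{proof}

\end{document}
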